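\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\mathsf{a}}
\newcommand{\pb}{\mathsf{b}}
\newcommand{\pc}{\mathsf{c}}
\newcommand{\po}{\mathsf{o}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Price of a Wrong Block Norm\\ in Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed number of kernels, all block-norm and elastic net versions of multiple kernel learning have the same Rademacher bound up to constants. We determine how much the estimators themselves can differ when each is optimally tuned. Consider well-specified regression with Gaussian noise, bounded kernels and a target of bounded norm. We prove that if the $\ell_p$ block norm has a bounded solution with excess risk $R\ge(\ln n)/n$, then the $\ell_q$ block norm has a solution with excess risk $O(R^{\gamma})$, for an explicit $\gamma=\gamma(p,q)\in[\frac12,\frac23]$. This exponent is sharp for all $p\ne q$ in $[1,\infty]$. For every large $n$ we construct a problem with three kernels on which $\ell_p$ attains $O(1/n)$, while $\ell_q$ incurs $\Omega(n^{-\gamma})$ along its entire regularization path. For the hinge loss there is no such comparison: any prescribed exponent can be exactly Bayes optimal, while any finite list of other exponents loses $\Omega(n^{-1/2})$ in hinge risk, error rate and AUC.
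\end{abstract}

\section{Introduction}

Multiple kernel learning (MKL) replaces the choice of a kernel by the choice of a regularizer. Kloft, R\"uckert and Bartlett \cite{KRB} place the usual candidates, namely $\ell_p$ block norms with $1\le p\le\infty$ and the elastic net, in one criterion. They prove a generalization bound of order $n^{-1/2}$ for all of them. Their experiments raise three questions which this bound does not answer.
\begin{itemize}
\item[(I)] They measure the effect of choosing a suboptimal $p$, and find that some exponents are more robust than others. How large can the effect be?
\item[(II)] On both real data sets the best model is, unexpectedly, the $\ell_\infty$ block norm. Can this model have a provable advantage over optimally tuned competitors?
\item[(III)] They close by asking whether that success carries over to other losses and performance measures. Does the possible advantage depend on the loss?
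\end{itemize}

Later work on MKL compares regularizers through global complexity bounds \cite{KBSZ}, or through local bounds and minimax rates over norm balls \cite{KB,Suzuki}. Closest to (II) is Suzuki \cite{Suzuki}, whose upper bounds favor dense norms when the kernels have unequal complexities. For a fixed number $M$ of kernels, however, all block norms are equivalent. The complexities of their balls then differ only by constants, so they cannot separate the rates of the estimators. Tuned $\ell_p$ penalties \cite{WMZ} and $\ell_p$ interpolators \cite{Don} have been compared directly for Gaussian designs with a growing number of scalar features. Comparisons that hold on each individual problem are known for linear procedures such as ridge regression, principal component regression and gradient descent \cite{DFKU,Wu}. We take this last point of view. The added difficulty is that MKL is nonlinear, since its kernel weights depend on the noise.

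In this paper we answer the three questions in the worst case, for fixed $M$. For well-specified Gaussian regression with bounded kernels and a bounded target, we prove an inequality that transfers the accuracy of any bounded solution of one model to a suitably tuned solution of any other (Theorem~\ref{thm:upper}). It needs no condition on the spectra of the kernels or on their correlations. We then show that its exponent cannot be improved for any pair $p\neq q$ (Theorem~\ref{thm:lower}). For example, $\ell_\infty$ MKL can beat the unweighted sum kernel by a factor $n^{1/3}$, the $\ell_{4/3}$ block norm by $n^{3/7}$, and the elastic net by $n^{1/2}$. In the setting of the inequality these powers are the largest possible. For the hinge loss we show that one model can be exactly optimal while the others do no better than the $n^{-1/2}$ rate of \cite{KRB} (Theorem~\ref{thm:hinge}). As is usual for finite-sample lower bounds, the problems we construct depend on $n$.

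\section{Block-Norm MKL}

This section fixes the models to be compared and records their optimality conditions.

\subsection{Models and Risks}

Let $\Phi_m:\mathcal X\to\Hs_m$, $m=1,\dots,M$, be feature maps into separable Hilbert spaces. The kernels are \emph{normalized}, meaning that $\|\Phi_m(x)\|\le1$. For $w=(w_1,\dots,w_M)$ let $f_w=\sum_m\langle w_m,\Phi_m(\cdot)\rangle$. Let $\|w\|_{2,p}$ be the $\ell_p$ norm of $(\|w_m\|)_m$, and write $\|w\|=\|w\|_{2,2}$. Given an i.i.d.\ sample, the criterion of \cite{KRB} is
\begin{equation}\label{mkl}
\min_w\ \frac1n\sum_{i=1}^n\ell(f_w(x_i),y_i)+\frac\lambda2\Psi(w)^2,
\qquad \Psi(w)^2=\|w\|_{2,p}^2+\mu\|w\|^2, \tag{MKL}
\end{equation}
where $\lambda=1/(nC)>0$. A \emph{model} is either a block norm ($1\le p\le\infty$, $\mu=0$) or an elastic net ($p=1$, $\mu>0$). We call $p$ its \emph{exponent} and write $p^*$ for the conjugate exponent. A \emph{solution} of a model is a minimizer of \eqref{mkl} for some $\lambda>0$. A lower bound for all solutions therefore applies to every way of tuning $\lambda$.

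In a \emph{regression problem} we use $\ell(t,y)=\frac12(t-y)^2$ and assume that $y=f_{w^*}(x)+Z$. Here $Z\sim N(0,1)$ is independent of $x$, and $\max_m\|w_m^*\|\le1$. The distribution of $x$ is arbitrary. We set
\[
L(w)=\E_x\big(f_w(x)-f_{w^*}(x)\big)^2,\qquad
R(w)=L(w)+(1+\|w\|^2)\frac{\ln n}{n}.
\]
Thus $R(w)$ is the excess risk $L(w)$ plus a term that is $O((\ln n)/n)$ on bounded sets, such as the hypothesis class analyzed in \cite{KRB}.

Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $M$ and on the models being compared.

\subsection{Optimality Conditions}

Let $w\ne0$ be a solution. The empirical risk has a subgradient $-g$ at $w$ such that $g\in\partial(\frac\lambda2\Psi^2)(w)$. Write $v_m=\|w_m\|$ and $s_m=\|g_m\|$. Then
\begin{equation}\label{parallel}
g_m=\lambda_mw_m\quad\text{with }\lambda_m=s_m/v_m,\qquad\text{whenever }w_m\ne0,
\end{equation}
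and the lengths satisfy
\begin{equation}\label{kkt}
\begin{cases}
s_m\le\lambda(\|v\|_1+\mu v_m),\text{ with equality if }v_m>0, & p=1,\\
s_m=\lambda\Psi(w)^{2-p}v_m^{p-1}, & 1<p<\infty,\\
\sum_ms_m=\lambda\Psi(w),\text{ and }s_m>0\text{ only if }v_m=\Psi(w), & p=\infty.
\end{cases}
\end{equation}
Eliminating $\lambda$ gives two relations that hold along the whole regularization path:
\begin{align}
p>1:&\qquad v_m/v_l=(s_m/s_l)^{p^*-1}\quad\text{if }s_m,s_l>0,\label{ratio}\\
p=1:&\qquad s_l\le(1+\mu)s_m\quad\text{for all $l$, if }v_m>0.\label{active}
\end{align}

\section{A Comparison Bound}

In this section we bound the price of using the exponent $q$ on a problem where the exponent $p$ does well. Define
\[
P=\max(p^*,q^*,2),\qquad Q=\min(q^*,2),\qquad \chi=\frac QP,\qquad
\gamma(p,q)=\frac{2}{4-\chi},
\]
with $\chi=0$ if $\min(p,q)=1$. We have $\frac12\le\gamma\le\frac23$, and
\begin{equation}\label{identity}
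\Delta=\eps^{2\gamma}\quad\Longrightarrow\quad\Delta/\eps=\Delta^{\chi/4}.
\end{equation}

\begin{theorem}\label{thm:upper}
Fix $M$ and two models with exponents $p$ and $q$. There is a constant $c$ such that, for every regression problem with $M$ normalized kernels and every $n\ge2$, the following holds with probability at least $1-1/n$. For every solution $w$ of the first model there is a $\lambda'>0$ at which all solutions $w'$ of the second model satisfy
\[
L(w')\le c\,R(w)^{\gamma(p,q)}.
\]
\end{theorem}

\begin{table}[t]
\centering
\caption{The exponent $1-\gamma(p,q)$ for the models tested in \cite{KRB}. The largest possible ratio between the tuned risk of model $q$ and the value $R(w)$ reached by model $p$ is $n^{1-\gamma}$, up to a logarithmic factor. Exponent $1$ includes the elastic net.}
\label{tab}
\medskip
\begin{tabular}{l|ccccc}
 & $q=1$ & $q=4/3$ & $q=2$ & $q=4$ & $q=\infty$\\\hline\hline
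$p=1$ & -- & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
$p=4/3$ & $1/2$ & -- & $3/7$ & $5/11$ & $7/15$\\
$p=2$ & $1/2$ & $3/7$ & -- & $2/5$ & $3/7$\\
$p=4$ & $1/2$ & $3/7$ & $1/3$ & -- & $3/7$\\
$p=\infty$ & $1/2$ & $3/7$ & $1/3$ & $2/5$ & --
\end{tabular}
\end{table}

Since $R(w)\ge(\ln n)/n$, the theorem bounds $L(w')/R(w)$ by $c(n/\ln n)^{1-\gamma}$. Theorem~\ref{thm:lower} will give problems on which this ratio is $\Omega(n^{1-\gamma}/\ln n)$ for every $w'$. Table~\ref{tab} lists the resulting exponents. For every $p$, the function $\gamma(p,\cdot)$ attains its maximum at $q=2$. In this sense no model is harder to beat than the unweighted sum kernel. The price is not symmetric in $p$ and $q$, as the pair $(4/3,\infty)$ shows. It is symmetric for the pair $(1,\infty)$, so the greater robustness of $\ell_1$ over $\ell_\infty$ observed in \cite{KRB} does not persist in the worst case. Note that the theorem asserts only that $\lambda'$ exists. It gives no rule for selecting it.

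The proof has two parts. An accurate solution of the first model restricts how the noise can interact with each kernel. These restrictions then allow us to build a nearly optimal primal-dual pair for the second model.

We begin with the probabilistic input. Put $\eta=(\ln n)/n$. Define $A_m:\Hs_m\to\R^n$ by $(A_mu)_i=\langle u,\Phi_m(x_i)\rangle/\sqrt n$, and let $Aw=\sum_mA_mw_m$. The scaled labels are $\y=Aw^*+\xi$ with $\xi\sim N(0,I/n)$. The matrix $K_m=A_mA_m^*$ has trace at most $1$. Let $\sigma_{m,1}\ge\dots\ge\sigma_{m,n}$ be its eigenvalues. Let $\Pi_{m,d}$ project onto its first $d$ eigenvectors, and let $\Pi_d$ project onto the sum of the ranges of $\Pi_{1,d},\dots,\Pi_{M,d}$. For $\theta\in[0,\infty)^M$ put $S_\theta=I-(I+\sum_m\theta_mK_m)^{-1}$.

\begin{lemma}\label{lem:event}
With probability at least $1-1/n$ the following two statements hold. First, for all $u$,
\begin{equation}\label{norms}
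\big|\|Au\|^2-\E_x f_u(x)^2\big|\le\tfrac12\E_x f_u(x)^2+O(\eta)\|u\|^2 .
\end{equation}
Second,
\begin{equation}\label{gauss}
\Big|\|T\xi+b\|-\sqrt{\|T\|_F^2/n+\|b\|^2}\Big|\lesssim\|T\|\sqrt\eta
\end{equation}
for $b=0$ and all $T\in\{I,K_m^{1/2},\Pi_{m,d},\Pi_d,K_m(I-\Pi_d)\}$ with $m\le M$, $d\le n$, and also for $T=S_\theta$, $b=(S_\theta-I)Aw^*$ and all $\theta\in\{0,\frac1n,\frac2n,\dots,n^2\}^M$.
\end{lemma}

\begin{proof}
We use the intrinsic-dimension Bernstein inequality \cite[Theorem~7.3.1]{Tropp}. If $X_i$ are independent centered symmetric random matrices with $\|X_i\|\le B$ and $\sum_i\E X_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+B/3$,
\[
\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le8\,\frac{\tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Bt/3}\Big).
\]
Let $\Sigma$ be the second moment operator of $\Phi=(\Phi_m)_m$. For $\nu>0$ put $\phi_i=(\Sigma+\nu I)^{-1/2}\Phi(x_i)$ and $X_i=(\phi_i\phi_i^\top-\E\phi_i\phi_i^\top)/n$. We may take $B=M/(n\nu)$ and $V=B(\Sigma(\Sigma+\nu I)^{-1}+E)$, where $E$ is any rank-one projection. Then $B\le\|V\|\le2B$ and $\tr V\le B(M/\nu+1)$. Taking $t=\frac12$ and $\nu$ a large multiple of $\eta$ gives \eqref{norms} with probability at least $1-1/(2n)$. The bound does not depend on the dimension, so it extends to separable spaces through an increasing sequence of finite-dimensional subspaces.

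Given the $x_i$, the variable $\|T\xi+b\|$ is a $\|T\|/\sqrt n$-Lipschitz function of a standard Gaussian vector. Its second moment is $\|T\|_F^2/n+\|b\|^2$. Gaussian concentration and a union bound over the $n^{O(1)}$ listed pairs give \eqref{gauss} with probability at least $1-1/(2n)$.
\end{proof}

For the rest of the section we work on this event. In particular $\|\xi\|\lesssim1$, $\|\y\|\lesssim1$ and $\|A_m^*\xi\|\lesssim\sqrt\eta$. Let $\Omega$ denote the norm $\Psi$ of the second model, and let $\Omega^*$ be its dual norm.

\begin{lemma}\label{lem:cert}
Let $\eta\le\Delta\le1$. Suppose that $w^\circ$ and $\xi'\in\R^n$ satisfy, with $h=A^*\xi'$,
\begin{gather}
\|\xi'-\xi\|^2+\|A(w^\circ-w^*)\|^2+\eta\|w^\circ\|^2\lesssim\Delta,\label{cert1}\\
\Omega^*(h)\,\Omega(w^\circ)-\langle h,w^\circ\rangle\lesssim\Delta.\label{cert2}
\end{gather}
Then there is a $\lambda'>0$ at which all solutions $w'$ of the second model have $L(w')\lesssim\Delta$.
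\end{lemma}

\begin{proof}
Minimize $\frac12\|\y-Au\|^2$ subject to $\frac12\Omega(u)^2\le\frac12(\Omega(w^\circ)+\Delta)^2$. This problem has a Lagrange multiplier. If it is positive, take it as $\lambda'$, and recall that all solutions at $\lambda'$ share the same $Aw'$ and $\Omega(w')$. If it is zero, some unconstrained minimizer is feasible, and we take $\lambda'$ sufficiently small. In both cases every solution at $\lambda'$ satisfies
\[
\Omega(w')\le\Omega(w^\circ)+\Delta,\qquad\|\y-Aw'\|^2\le\|\y-Aw^\circ\|^2+\Delta.
\]
With $D=A(w'-w^\circ)$, the second inequality reads
\[
\|D\|^2\le2\langle h,w'-w^\circ\rangle+2\langle\y-Aw^\circ-\xi',D\rangle+\Delta .
\]
The first term on the right is at most $O(\Delta)$, by \eqref{cert2} and $\Omega^*(h)\lesssim1$. The second is $O(\sqrt\Delta\,\|D\|)$, by \eqref{cert1}. Hence $\|D\|^2\lesssim\Delta$. It follows that $\|A(w'-w^*)\|^2+\eta\|w'-w^*\|^2\lesssim\Delta$, and \eqref{norms} gives the claim.
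\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eps^2=R(w)\ge\eta$ and $\Delta=\eps^{2\gamma}$. By \eqref{norms}, the residual $r=\y-Aw$ satisfies
\begin{equation}\label{resid}
\|r-\xi\|=\|A(w-w^*)\|\le c_1\eps .
\end{equation}
We may assume that $\eps$ is below any given small constant, because a large $\lambda'$ always gives $L(w')\lesssim1$. Thus $\eta\le\eps^2\le\Delta\le1$. If $\min(p,q)=1$, then $\Delta=\eps$ and Lemma~\ref{lem:cert} applies with $\xi'=\xi$, $w^\circ=w^*$. If $w=0$, it applies with $\xi'=\xi$, $w^\circ=0$.

Assume now that $p,q>1$ and $w\neq0$. We have $g_m=A_m^*r$, so $s_m\lesssim\eps$ by \eqref{resid}. If $w_m=0$, then $g_m=0$ by \eqref{kkt}, and we put $\lambda_m=0$.

\medskip\noindent\emph{Step 1: the spectra.}
By \eqref{parallel}, $w$ minimizes the convex quadratic $J(u)=\|\y-Au\|^2+\sum_m\lambda_m\|u_m\|^2$. Let $\tilde w$ minimize $J(u)+n^{-2}\|u\|^2$. Then
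\[
\|A(\tilde w-w)\|^2\le J(\tilde w)-J(w)\le n^{-2}\|w\|^2\le\eps^2.
\]
Put $\tilde\lambda_m=\lambda_m+n^{-2}$ and $\tilde\theta_m=1/\tilde\lambda_m$, so that $A\tilde w=S_{\tilde\theta}\y$. Round $\tilde\theta$ up to a point $\theta$ of the grid in Lemma~\ref{lem:event}. The resolvent identity gives $\|S_\theta-S_{\tilde\theta}\|\le M/n$. Hence $\|S_\theta\y-Aw^*\|\lesssim\eps$, and \eqref{gauss} yields $\|S_\theta\|_F^2\lesssim n\eps^2$.

Let $d=\lceil c_2n\eps^2\rceil$ for a large constant $c_2$. Since $\eps$ is small, $d\le n$. From $\sum_l\theta_lK_l\succeq K_m/\tilde\lambda_m$ and the monotonicity of eigenvalues we obtain
\[
\sum_j\Big(\frac{\sigma_{m,j}}{\sigma_{m,j}+\tilde\lambda_m}\Big)^2\le\|S_\theta\|_F^2\le\frac d4 .
\]
Consequently
\begin{equation}\label{tail}
\sigma_{m,d}\le\tilde\lambda_m,\qquad\sum_{j>d}\sigma_{m,j}^2\le d\,\tilde\lambda_m^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the dual vector.}
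Let $\xi'=(I-\Pi_d)\xi$, $h_m=A_m^*\xi'$ and $a_m=\|h_m\|$. The rank of $\Pi_d$ is at most $Md$, and $I-\Pi_d=(I-\Pi_{m,d})(I-\Pi_d)$. So \eqref{gauss} and \eqref{tail} give
\begin{equation}\label{xi}
\|\xi'-\xi\|\lesssim\eps,\qquad\|A_mh_m\|=\|K_m\xi'\|\lesssim\tilde\lambda_m\eps .
\end{equation}
For large $c_2$, \eqref{gauss} also gives $\|\Pi_{m,d}\xi\|\ge(c_1+1)\eps$. Then $\|\Pi_{m,d}r\|\ge\eps$, and so $s_m=\|K_m^{1/2}r\|\ge\sqrt{\sigma_{m,d}}\,\eps$. Therefore
\[
a_m\le\|K_m^{1/2}(I-\Pi_{m,d})r\|+\sqrt{\sigma_{m,d}}\,\|\xi'-r\|\lesssim s_m .
\]
Put $z_m=a_m/\eps\lesssim1$ and $\rho=\min(1,\max_mv_m)$. Suppose that $a_m>0$, so that $s_m>0$. Let $l$ maximize $s_l$. By \eqref{kkt} it also maximizes $v_l$, and \eqref{ratio} gives $v_m\ge\rho(s_m/s_l)^{P-1}$. Since $P\ge2$,
\[
\lambda_m\le s_l^{P-1}s_m^{2-P}/\rho\lesssim\eps z_m^{2-P}/\rho .
\]
The right-hand side is $\gtrsim\eps\gtrsim n^{-2}$, so it bounds $\tilde\lambda_m$ as well. With \eqref{xi} we conclude that
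\begin{equation}\label{key}
\big\|A_m(h_m/a_m)\big\|\lesssim\eps z_m^{1-P}/\rho .
\end{equation}
In words, a direction that is strongly correlated with the noise has little effect on the predictions.

\medskip\noindent\emph{Step 3: the primal vector.}
Let $\bar w=w$ if $\max_mv_m\le1$, and $\bar w=w^*$ otherwise. Then $\|\bar w_m\|\le\rho$ and $\|A(\bar w-w^*)\|\lesssim\eps$. Put $\tau=\Delta/(\rho\eps)$. If $\tau\ge1$, Lemma~\ref{lem:cert} applies with $w^\circ=\bar w$, because the left-hand side of \eqref{cert2} is $O(\rho\eps)$. Otherwise define
\[
z_0=\tau^{2/Q}\le\tau,\qquad H_0=\frac{\Delta}{\eps z_0}=\frac{\rho\tau}{z_0}\ge\rho,\qquad
H_m=H_0\Big(\frac{z_m}{z_0}\Big)^{q^*-1},
\]
where $H_m=H_0$ if $q=\infty$. Let $\mathcal I=\{m:z_m>z_0\}$. For $m\in\mathcal I$ we have $H_m\ge\rho$. For $m\notin\mathcal I$, both $a_mH_m$ and $a_m\rho$ are at most $\eps z_0H_0=\Delta$.

For $m\notin\mathcal I$ set $w^\circ_m=\bar w_m$. For $m\in\mathcal I$, let $\bar w_m^\perp$ be the component of $\bar w_m$ orthogonal to $h_m$, and set
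\[
w^\circ_m=\bar w_m^\perp+\sqrt{H_m^2-\|\bar w_m^\perp\|^2}\ \frac{h_m}{a_m},
\qquad\text{so that }\|w_m^\circ\|=H_m .
\]

We first verify \eqref{cert1}. For $m\in\mathcal I$, the vector $w_m^\circ-\bar w_m$ is a multiple of $h_m$ of length at most $2H_m$. By \eqref{key}, $z_m\lesssim1$ and $\rho\le1$,
\[
\|A_m(w^\circ_m-\bar w_m)\|+\sqrt\eta\,\|w_m^\circ\|\lesssim\frac{\eps H_mz_m^{1-P}}\rho
\le\frac{\eps H_0z_0^{1-P}}\rho=\eps\,\tau^{1-2/\chi},
\]
where the second inequality uses $q^*\le P$. Since $\tau\ge\Delta/\eps$ and $\chi\le1$, the last expression is at most $\Delta(\Delta/\eps)^{-2/\chi}$. By \eqref{identity} this equals $\sqrt\Delta$. Together with \eqref{xi}, this proves \eqref{cert1}.

For \eqref{cert2} we claim that
\begin{equation}\label{holder}
\Omega^*(h)\,\Omega(w^\circ)\le\sum_{m\in\mathcal I}a_mH_m+M\Delta .
\end{equation}
If $q=\infty$, this follows from $\Omega(w^\circ)\le H_0$. If $q<\infty$, then $a_m=\Lambda H_m^{q-1}$ with $\Lambda=\Delta H_0^{-q}$, and Young's inequality gives
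\[
\Omega^*(h)\,\Omega(w^\circ)\le\sum_m\Big(\frac{a_mH_m}{q^*}+\frac{\Lambda\|w_m^\circ\|^q}{q}\Big).
\]
A summand equals $a_mH_m$ if $m\in\mathcal I$ and is at most $\Delta$ otherwise. This proves \eqref{holder}. In the other direction,
\[
\langle h,w^\circ\rangle\ge\sum_{m\in\mathcal I}a_m\Big(H_m-\frac{\rho^2}{H_m}\Big)-M\Delta .
\]
It remains to bound, for $m\in\mathcal I$,
\[
\frac{a_m\rho^2}{H_m}=\Delta\Big(\frac{z_0}\tau\Big)^2\Big(\frac{z_m}{z_0}\Big)^{2-q^*}.
\]
If $q^*\ge2$, then $z_0=\tau$ and this is at most $\Delta$. If $q^*<2$, then $z_0^{q^*}=\tau^2$ and it equals $\Delta z_m^{2-q^*}\lesssim\Delta$. So \eqref{cert2} holds, and Lemma~\ref{lem:cert} completes the proof.
\end{proof}

\section{Separation Results}

In this section we construct problems on which a prescribed model wins. Both constructions offer the same feature to two kernels, at scales $1$ and $\beta$. A model with exponent $p$ divides its weight between the two copies in the ratio
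\[
\varrho_p=\beta^{p^*-1},\qquad\varrho_1=0 .
\]
We add inputs, called probes, on which any ratio other than $\varrho_p$ causes an error. A competing model can reach that ratio only by regularizing very little, and then it fits noise elsewhere.

Throughout, $\beta=1/(2+2\bar\mu)$, where $\bar\mu$ is the largest $\mu$ among the models under consideration. Different exponents then give different ratios. We take $\Hs_1=\Hs_2$, with orthonormal basis $e_0,e_1,\dots$, and write $t_m=\langle w_m,e_0\rangle$.

\begin{lemma}\label{lem:split}
Let $w$ be a solution of a model with exponent $q$. Suppose that $t_1>0$, $\langle g_1,e_0\rangle>0$ and $\|g_2-\beta g_1\|\le\vartheta\langle g_1,e_0\rangle$ for some $\vartheta\le\beta/2$. Then $t_2/t_1=\varrho_q+O(\vartheta)$.
\end{lemma}

\begin{proof}
Both $s_2/s_1$ and $\langle g_2,e_0\rangle/\langle g_1,e_0\rangle$ lie in $[\beta-\vartheta,\beta+\vartheta]$. If $q=1$, then $(1+\mu)s_2<s_1$, so $w_2=0$ by \eqref{active}. If $q>1$, then \eqref{parallel} and \eqref{ratio} give $t_2/t_1=(s_2/s_1)^{q^*-2}\langle g_2,e_0\rangle/\langle g_1,e_0\rangle$.
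\end{proof}

\subsection{Squared Loss}

\begin{theorem}\label{thm:lower}
Fix two models with exponents $p\ne q$. There are constants $c,K,n_0$ such that for every $n\ge n_0$ there is a regression problem, with three normalized kernels on a finite input space, on which the following holds with probability at least $0.9$.
\begin{itemize}
\item[(a)] At $\lambda=K/\sqrt n$, every solution $w$ of the first model has $\|w\|\le1$ and $L(w)\le c/n$.
\item[(b)] At every $\lambda>0$, every solution $w$ of the second model has $L(w)\ge n^{-\gamma(p,q)}/c$.
\end{itemize}
\end{theorem}

Thus the exponent in Theorem~\ref{thm:upper} is optimal, and no block norm can be replaced by another at a constant cost in risk. In particular, each exponent $p>2$ is polynomially better on some problem than any given exponent $q\le2$. The exponents $p>2$ are those by which the criterion of \cite{KRB} goes beyond kernel mixtures. For $q\ge2$ we use many weak directions which absorb noise at little cost in prediction. This device is familiar from benign overfitting \cite{BLLT} and appears in the separation of \cite{Wu}. Here it serves to inflate a block norm and thereby distort the kernel weights.

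\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eps=n^{-1/2}$, $\Delta=\eps^{2\gamma}\in[\eps^{4/3},\eps]$ and $\varrho=\varrho_p$. The input space consists of five groups, each of probability $1/5$ and each with the uniform distribution. They are three single points $\pa,\pb,\pc$, a set $U$ of $n$ points and a set $V$ of $N$ points. The point $\pb$ is the probe. The features are
\[
\begin{array}{l|ccc}
x&\Phi_1(x)&\Phi_2(x)&\Phi_3(x)\\\hline
\pa&e_0&\beta e_0&0\\
\pb&\sqrt\Delta\,\varrho e_0&-\sqrt\Delta\,e_0&0\\
\pc&0&0&\kappa'e_0\\
j\text{th point of }U&\kappa e_j&\kappa\beta e_j&0\\
j\text{th point of }V&0&0&\alpha e_j
\end{array}
\]
and the target is $w^*=\frac1{20}(e_0,\varrho e_0,2\kappa'e_0)$. Note that $f_{w^*}$ vanishes on $\pb$, $U$ and $V$. The parameters are chosen as follows:
\[
\begin{array}{ll|cccc}
&&N&\alpha&\kappa&\kappa'\\\hline
\text{Case 1:}&q<\min(p,2)&n&1&0&0\\
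\text{Case 2:}&p<q<2&\lceil n\Delta\rceil&\Delta/\eps&0&0\\
\text{Case 3:}&q\ge2&\lceil n\Delta\rceil&(\Delta/\eps)^{2/q^*}&1&\mathbf 1\{p>2\}
\end{array}
\]

\medskip\noindent\emph{The sample.}
Let $\pi_x$ be the empirical frequency of $x$, and let $\zeta_x=\frac1n\sum_{i:x_i=x}Z_i$. Subscripts $U$ and $V$ denote vectors indexed by these groups, which we identify with vectors in the span of $e_1,e_2,\dots$. For large $n$, the following hold together with probability at least $0.9$:
\begin{itemize}
\item $\pi_x\ge1/6$ and $|\zeta_x|\le3\eps$ for $x\in\{\pa,\pb,\pc\}$;
\item $\pi_x\le(\ln n)/n$ on groups of $n$ points, and $\pi_x\le1/N$ on $V$ in Cases 2 and 3;
\item $\|\zeta_U\|,\|\zeta_V\|\in[\eps/3,\eps]$.
\end{itemize}
Indeed, the three bounds on $|\zeta_x|$ fail with total probability at most $1/15$, by Chebyshev's inequality. The frequency bounds fail with probability $o(1)$ by binomial tail bounds, since $\lceil n\Delta\rceil\le\sqrt n+1$. Given the inputs, $n\|\zeta_U\|^2$ has mean $\sum_{x\in U}\pi_x$, which tends to $1/5$ in probability, and variance at most $2\max_{x\in U}\pi_x=o(1)$. The same holds for $V$. We work on this event.

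For a solution $w$ put $r_x=\zeta_x-\pi_x(f_w(x)-f_{w^*}(x))$. Then $g=\sum_xr_x\Phi(x)$, that is,
\begin{equation}\label{grad}
\begin{gathered}
g_1=(r_\pa+\sqrt\Delta\,\varrho r_\pb)e_0+\kappa r_U,\qquad g_3=\kappa'r_\pc e_0+\alpha r_V,\\
g_2=\beta g_1-\omega e_0,\qquad\text{where }\omega=(1+\beta\varrho)\sqrt\Delta\,r_\pb .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Part (b).}
Suppose that a solution of the second model has $L(w)\le\tau^2\Delta$. We derive a contradiction for a small constant $\tau$ and all large $n$. Hidden constants do not depend on $\tau$.

The errors at $\pa$ and $\pb$ show that $t_1=\frac1{20}+O(\tau)$ and $t_2/t_1=\varrho+O(\tau)$. Since $\eps=o(\sqrt\Delta)$, we also have $|r_\pb|\lesssim\tau\sqrt\Delta$, and hence $|\omega|\lesssim\tau\Delta$. As $\varrho_q\ne\varrho$, the hypothesis of Lemma~\ref{lem:split} must fail for a small constant $\vartheta$ that does not depend on $\tau$. So $\lambda_1t_1=\langle g_1,e_0\rangle\lesssim|\omega|$, which gives
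\begin{equation}\label{weak}
\lambda_1\lesssim\tau\Delta .
\end{equation}
For $G\in\{U,V\}$ we have $\|r_G-\zeta_G\|\le\max_{x\in G}\pi_x\sqrt{5|G|L(w)}\lesssim\tau\eps$. Thus $\|r_G\|\in[\eps/4,2\eps]$, and in particular $s_3\ge\alpha\eps/4$. If $\kappa'=0$, then $t_3=0$ by \eqref{parallel}. If $\kappa'=1$, then $|t_3|\le1$ because the error at $\pc$ is small. The error on $V$ gives
\begin{equation}\label{band}
L(w)\ge\frac{\alpha^2(v_3^2-t_3^2)}{5N}.
\end{equation}

In Cases 1 and 2, $g_1$ is a multiple of $e_0$, and it is nonzero by \eqref{kkt}. So $v_1=t_1\asymp1$ and $s_1\lesssim\tau\Delta$. If $q=1$, then $\alpha=1$ and $\Delta=\eps$, and $s_3\ge\eps/4$ contradicts \eqref{active}. If $1<q<2$, then \eqref{ratio} gives $v_3\gtrsim\tau^{-1}(\alpha\eps/\Delta)^{q^*-1}$. In Case 1 we have $\chi=2/q^*$, so \eqref{band} and \eqref{identity} yield
\[
L(w)\gtrsim\tau^{-2}\Delta^2(\eps/\Delta)^{2q^*}=\tau^{-2}\Delta .
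\]
In Case 2 we have $\alpha\eps=\Delta$ and $\alpha^2/N\asymp\Delta$, so again $L(w)\gtrsim\tau^{-2}\Delta$.

In Case 3, \eqref{grad} and \eqref{weak} give $s_1\asymp\eps$. Hence $v_1=s_1/\lambda_1\gtrsim\eps/(\tau\Delta)$. By \eqref{ratio},
\[
v_3\gtrsim\frac{\eps}{\tau\Delta}\,\alpha^{q^*-1}=\frac{\Delta}{\tau\eps\alpha}\ge\frac1\tau .
\]
Now \eqref{band} yields $L(w)\gtrsim\Delta^2/(\tau^2\eps^2N)\asymp\tau^{-2}\Delta$. In every case this contradicts $L(w)\le\tau^2\Delta$ once $\tau$ is small.

\medskip\noindent\emph{Part (a).}
Let $w$ solve the first model at $\lambda=K\eps$. We choose $K$ large and then $n$ large. Hidden constants do not depend on $K$. Comparing the objective at $w$ and at $w^*$, and using $\|\sum_x\zeta_x\Phi(x)\|\lesssim\eps$, we get
\[
\sum_x\pi_x(f_w(x)-f_{w^*}(x))^2+\lambda\Psi(w)^2\le\lambda\Psi(w^*)^2+O(\eps)\|w-w^*\| .
\]
Hence $\Psi(w)\le2\Psi(w^*)$. This implies $\|w\|\le1$. Indeed, for $p>1$ we have $\|w\|\le\sqrt3\,\Psi(w)$ and $\Psi(w^*)\le\frac15$, while for $p=1$ we have $\sqrt{1+\mu}\,\|w\|\le\Psi(w)$ and $\Psi(w^*)=\sqrt{1+\mu}/20$. The display also shows that $f_w(\pa)=f_{w^*}(\pa)+o(1)$. So $\Psi(w)\asymp1$, and $s_m\lesssim K\eps$ for all $m$ by \eqref{kkt}.

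We claim that $f_w(\pb)r_\pb\ge0$, or equivalently that $(\varrho t_1-t_2)\omega\ge0$. If $p>1$, then \eqref{parallel} and \eqref{kkt} say that $w_m\in\partial F(g_m)$ for all $m$, where $F$ is a positive multiple of $\|\cdot\|^{p^*}$. By homogeneity, $\varrho w_1\in\partial F(\beta g_1)$. Monotonicity of $\partial F$ gives $\langle\varrho w_1-w_2,\beta g_1-g_2\rangle\ge0$, which is the claim. If $p=1$, then $\varrho=0$. In that case $t_2\omega>0$ would give $w_2\ne0$ and $\beta s_1=\|g_2+\omega e_0\|>s_2$, contradicting \eqref{active}.

The claim implies $|f_w(\pb)|\le|\zeta_\pb|/\pi_\pb\le18\eps$, and so $|r_\pb|\lesssim\eps$. By \eqref{grad}, $|r_\pa|$ and $\kappa'|r_\pc|$ are $O(K\eps)$. The three single points therefore contribute $O(K^2/n)$ to $L(w)$. A group of $n$ points contributes $O(1/n)$, because $\|w\|\le1$. This settles Case 1.

It remains to bound the contribution of $V$ in Cases 2 and 3. We may assume that $w_3\ne0$. Let $u=w_3-t_3e_0$. Coordinate $j\ge1$ of the equation $g_3=\lambda_3w_3$ reads $(\lambda_3+\alpha^2\pi_x)u_j=\alpha\zeta_x$, where $x$ is the $j$th point of $V$. Hence
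\begin{equation}\label{ridge}
\lambda_3\|u\|\le\alpha\eps .
\end{equation}
In these cases $P=\max(p^*,2)$. We show that $p>1$ and $\|u\|\lesssim\alpha^{P-1}$.
\begin{itemize}
\item Let $p\le2$. Then $\kappa'=0$ and $\lambda_3>0$, so $u=w_3$ and $s_3\le\alpha\eps$. For $p=1$ this contradicts $s_3\ge\lambda\|v\|_1\gtrsim K\eps$. For $p>1$, \eqref{kkt} gives $\|u\|\lesssim\alpha^{p^*-1}$.
\item Let $2<p<\infty$. Then $v_3\ge t_3=\frac1{10}+o(1)$, so $\lambda_3\gtrsim\eps$ by \eqref{kkt}. Now \eqref{ridge} gives $\|u\|\lesssim\alpha$.
\item Let $p=\infty$. The errors at $\pa,\pb,\pc$ give $t_1=\frac1{20}+o(1)$ and $t_3=\frac1{10}+o(1)$. If $s_1>0$, then $v_1=\Psi(w)\ge t_3$, so $|t_1|\le0.6\,v_1$. By \eqref{parallel} this gives $0.8\,s_1\le\|r_U\|\le\eps+2(\ln n)/n$. Thus $s_1\lesssim\eps$ in any case, and $s_2\lesssim\eps$ by \eqref{grad}. For large $K$ it follows that $\lambda_3\ge s_3=\lambda\Psi(w)-s_1-s_2\ge\eps$. Again \eqref{ridge} gives $\|u\|\lesssim\alpha$.
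\end{itemize}
Since $\alpha=(\Delta/\eps)^{2/Q}$, the contribution of $V$ is
\[
\frac{\alpha^2\|u\|^2}{5N}\lesssim\frac{(\Delta/\eps)^{4/\chi}}{n\Delta}=\frac1n
\]
by \eqref{identity}. This proves (a).
\end{proof}

\subsection{Hinge Loss}

We now turn to $\ell(t,y)=\max(0,1-yt)$, the loss used in the experiments of \cite{KRB}. We evaluate a predictor by its hinge risk, its error rate and its area under the ROC curve (AUC), with ties counted as one half. Its \emph{regret} in each measure is its distance from the best value over all measurable functions.

\begin{theorem}\label{thm:hinge}
Fix a model with exponent $p$ and a finite list of competing models whose exponents differ from $p$. There are constants $c,\lambda_0,n_0$ such that for every $n\ge n_0$ there is a classification problem, with two normalized kernels on eleven points, with the following properties. Some $w^*$ with $\|w^*\|\le c$ has zero regret in all three measures, and with probability at least $0.9$:
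\begin{itemize}
\item[(a)] At $\lambda=\lambda_0$, every solution of the first model has zero regret in all three measures.
\item[(b)] At every $\lambda>0$, every solution of every competing model has regret at least $1/(c\sqrt n)$ in each of the three measures.
\end{itemize}
\end{theorem}

The Rademacher bound of \cite{KRB}, applied to a ball containing $w^*$, gives every suitably tuned model a hinge regret of $O(n^{-1/2})$. The same bound follows for the error rate \cite{Zhang}. For these two measures, (b) is therefore of the largest possible order. Under the squared loss, Theorem~\ref{thm:upper} improves the rate $n^{-1/2}$ for every $q>1$ as soon as some $p>1$ has a bounded solution with risk $O(1/n)$. Under the hinge loss, even an exactly optimal rival implies no improvement. Taking $p=\infty$ gives a single problem on which $\ell_\infty$ MKL beats all the other models listed in the experiments of \cite{KRB}.

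\begin{proof}[Proof of Theorem~\ref{thm:hinge}]
Let $K$ be a large constant, $\eps=n^{-1/2}$, $\delta=\eps/K^2$ and $\varrho=\varrho_p$. We identify inputs with their feature vectors in $\R^2\times\R^2$. Dividing all features by a constant only rescales $w$ and $\lambda$, so we may ignore normalization. Put
\[
\pa=(e_0,\beta e_0),\qquad\pb=(\varrho e_0,-e_0),\qquad\po=(e_1,0).
\]
The distribution is as follows.
\begin{itemize}
\item The points $\pm\pa$ have probability $(1-\delta)/4$ each. Their label agrees with their sign with probability $3/4$.
\item The point $\po$ has probability $(1-\delta)/2$. Its label is a fair coin.
\item The four probes $2\pa\pm K\pb\pm K\po$ have label $+1$, and their negatives have label $-1$. Each of these eight points has probability $\delta/8$.
\end{itemize}
Write $T=\langle w,\pa\rangle=t_1+\beta t_2$ and $u=\langle w,\po\rangle$. Suppose that $T=1$, $|u|<1$ and all probes have margin greater than $1$. Then $f_w$ minimizes the conditional hinge risk and the conditional error at every point, and it orders the points by $\Pr(y=1\mid x)$. So it has zero regret in all three measures. This applies to $w^*=(e_0,\varrho e_0)/(1+\beta\varrho)$.

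\medskip\noindent\emph{Part (a).}
Fix $\lambda$. As $n\to\infty$, the objective converges in probability, uniformly on bounded sets, to
\[
\tfrac38(1-T)_++\tfrac18(1+T)_++\tfrac14(1-u)_++\tfrac14(1+u)_++\tfrac\lambda2\Psi(w)^2 .
\]
For a given value of $T$, the unique minimizer of $\Psi$ is $Tw^*$. For $p>1$ this is the equality case of H\"older's inequality. For $p=1$ it follows from $\Psi(w)^2\ge(1+\mu)(v_1+v_2/(1+\mu))^2$ and $\beta<1/(1+\mu)$. The terms in $u$ are minimal at $u=0$. The terms in $T$ have slope at most $-\frac14$ to the left of $1$ and slope $\frac18$ to the right. For a small constant $\lambda=\lambda_0$, the limit therefore has the unique minimizer $w^*$.

All solutions lie in the compact set $\{\lambda_0\Psi^2\le2\}$, so they converge to $w^*$ in probability. Near $w^*$ we have $|u|<1$, and all probes have margin greater than $1$. With probability tending to one, the partial derivative of the empirical risk in $t_1$ has absolute value at least $\frac1{10}$ at all such points with $T\ne1$. The regularizer is $O(\lambda_0)$-Lipschitz there. So for small $\lambda_0$ every solution has $T=1$, and (a) holds with probability tending to one.

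\medskip\noindent\emph{Part (b).}
Let $\zeta=\frac1n\sum_{i:x_i=\po}y_i$. By the central limit theorem and the law of large numbers, the following hold with probability at least $0.95$ for large $n$. We have $|\zeta|\ge\eps/100$. The eight probe points have total frequency at most $2\delta$. The examples $(\pa,-1)$ and $(-\pa,+1)$ have total frequency at least $\frac1{10}$. In the next two paragraphs hidden constants do not depend on $K$.

Suppose that a solution of a competing model, with exponent $q$, gives every probe a positive margin. This means that $K(|\varrho t_1-t_2|+|u|)<2T$. Hence
\[
t_1>0,\qquad t_2/t_1=\varrho+O(1/K),\qquad|u|/t_1=O(1/K).
\]
We have $g=\frac1n\sum_i\alpha_iy_ix_i$ with $\alpha_i\in[0,1]$, where $\alpha_i=1$ at margins below $1$ and $\alpha_i=0$ at margins above $1$. Collecting terms gives $g=r_\pa\pa+r_\po\po+E$, where the probes contribute $\|E\|\lesssim K\delta=\eps/K$. If $T>1$, then $r_\pa\le-\frac1{10}$ and $\langle g_1,e_0\rangle<0$, which contradicts \eqref{parallel}. So $T\le1$. It follows that $|u|<2/K<1$, and thus $r_\po=\zeta$.

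For large $K$ we now have $|\langle g_1,e_1\rangle|\ge|\zeta|/2$. Since $g_1=\lambda_1w_1$ and $|u|/t_1=O(1/K)$, this gives $\langle g_1,e_0\rangle\gtrsim K|\zeta|$. On the other hand, $\|g_2-\beta g_1\|\le\beta|\zeta|+2\|E\|\lesssim|\zeta|$. Lemma~\ref{lem:split} yields $t_2/t_1=\varrho_q+O(1/K)$. As $\varrho_q\ne\varrho$, this is a contradiction once $K$ is large enough for each of the finitely many competitors.

Hence some positive probe $x$ has $f_w(x)\le0\le f_w(-x)$. Both points incur hinge loss at least $1$, and at least one of them is misclassified. This gives regret at least $\delta/8$ in the first two measures. Moreover, $f_w(x)\le f_w(\po)$ or $f_w(\po)\le f_w(-x)$. Up to a constant factor, the AUC regret is a sum over misordered or tied pairs of inputs \cite{CLV}. Each pair contributes the product of its two probabilities and the difference of its values of $\Pr(y=1\mid\cdot)$, with half weight for a tie. The pair just found contributes $\gtrsim\delta$. This proves (b).
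\end{proof}

\section{Conclusion}

We compared the estimators in the framework of \cite{KRB} on individual problems with a fixed number of kernels. In well-specified Gaussian regression, an excess risk $R\ge(\ln n)/n$ reached by a bounded $\ell_p$ solution guarantees $O(R^{\gamma(p,q)})$ for the tuned $\ell_q$ model. Three kernels suffice to show that this exponent is exact for every pair $p\neq q$. Under the hinge loss, two kernels suffice to make one model exactly optimal and to hold any finite list of other exponents at the rate of the Rademacher bound. The advantage that $\ell_\infty$ MKL can have is thus polynomial in the sample size, and its largest possible extent depends on the loss. These are worst-case statements, and they do not identify the cause of the behavior seen on any particular data set. We leave open the dependence on a growing number of kernels, the comparison for solutions of very large norm, and other smooth losses such as the logistic loss.

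\end{document}
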